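# The Exact Accuracy–Privacy Exponent of Distributed Parameter Estimation for High Dimensions or Low Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of $N$ agents estimates a bounded parameter from noisy linear measurements while an eavesdropper reads every message. Each agent requires pure differential privacy for its whole measurement stream, with one finite budget for all iterations. This paper studies the smallest limiting error over all interactive algorithms. For collectively observable networks with finitely many sensor types, the minimax $p$-th moment of the error is shown to be $\exp(-N\Lambda_p+o(N))$, provided that $\Lambda_p$ is below an explicit threshold. The exponent $\Lambda_p$ is given in closed form by the budgets and the sensors' unobservable subspaces. The proviso holds in every such network for small $p$. It holds for the mean-square error when every agent observes the whole parameter, the common budget is $\varepsilon\le1$, and the dimension $n$ exceeds a large absolute constant. In that case the exponent is about $\varepsilon^2/(2n+4)$, whereas algorithms certified by adding per-message budgets cannot exceed $\varepsilon^2/(4n+8)$. The mean-square formula fails for $n=1$, so some restriction is necessary.

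**Keywords** Differential privacy, distributed parameter estimation, error exponent, interactive algorithms.

## 1 Introduction

In distributed estimation, each sensor measures part of an unknown parameter and learns the rest from its neighbors [1]. The exchanged messages also reveal the measurements. Since estimation runs indefinitely, a privacy guarantee should cover all iterations.

Wang, Tan and Zhang [2] studied this problem through their differentially private consensus+innovations (DP-CI) algorithm. With stochastic approximation step-sizes it converges in mean square, but its privacy bound grows linearly in time. With geometrically damped step-sizes the total budget is finite, but an error remains. This raises the question of how much of that error is forced by privacy itself.

Chen and Wang [3] obtained exact convergence with a finite budget in distributed online learning, when only one data point of a stream may change. For whole streams, the closest result is due to Kent, Berrett and Yu [4]. In their infinite-sample problem, every user knows the entire parameter and speaks once. For $\varepsilon\le1$ and large $N$, they place the minimax squared error between $e^{-CN\varepsilon^2/n}$ and $e^{-cN\varepsilon^2/n}$, with different constants $C$ and $c$.

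Agents in a network speak repeatedly, and such fully interactive algorithms can be more powerful [5]. General estimation lower bounds for them hold up to constants [6], while the sharp information bound of [7] concerns a single message. In the present problem, a constant lost in an information bound is an exponential factor in the error.

In this paper we find the exact exponent. For $\rho>0$, put $s=1/(1+\rho)$, $\bar s=1-s$, and
$$Z(s,\varepsilon)=\frac{s^{-1}(\cosh s\varepsilon-1)+\bar s^{-1}(\cosh\bar s\varepsilon-1)}{\cosh\varepsilon-1},\qquad E(\rho,\varepsilon)=-\frac1s\ln Z(s,\varepsilon).\tag{1}$$
Suppose that a fraction $\alpha_k$ of the agents has budget $\varepsilon_k$ and unobservable subspace $\mathcal K_k$. Define
$$\Lambda_p=\min_{V\ne\{0\}}\ \sum_{k\in S(V)}\alpha_kE\Big(\frac p{\dim V},\varepsilon_k\Big),\qquad S(V)=\{k:V\not\subseteq\mathcal K_k\},\tag{2}$$
where $V$ ranges over the subspaces of $\mathbb R^n$. The contributions are as follows.

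1) Under Assumptions A1)–A4) below, the optimal exponent of the $p$-th error moment equals $\Lambda_p$ whenever $\Lambda_p$ is below the threshold (8). This covers small $p$ in every dimension. For fully observing agents with $\varepsilon\le1$, it covers the mean-square error in every sufficiently large dimension.

2) We bound the Rényi radius of the transcript of an arbitrary interactive private algorithm, for the orders $s$ with $2\rho(e^{2\varepsilon}-1)\le1$. The bound does not depend on the number of iterations.

3) In the mean-square case of 1), the optimal exponent is at least $24/13$ times that of any algorithm certified by adding per-message budgets. The factor tends to $2$ as $\varepsilon\to0$. That class contains DP-CI and all the protocols allowed in [4].

The mean-square exponent in low dimension is not determined here.

Several ingredients come from earlier work. The algorithm uses Horstein's interval splitting [8], stopping on the realized privacy loss as in Pan [9], and rewinding after errors as in Schulman [10]. Agents that answer with fair coins or retire after contributing appear in [5, 11]. Variable-rate transmission with a low-rate control channel follows Sahai [12], and an alarm that costs no rate resembles the special messages of [13]. The function $E$ plays the role of Gallager's function [14], and the last step of the lower bound adapts Arıkan's guessing inequality [15]. Subspace conditions like (2) occur in the multi-sensor data-rate theorem of Matveev and Savkin [16].

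## 2 Preliminaries

### 2.1 Notations

$\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_1$ is the 1-norm. A *sign* is an element of $\{-1,1\}$, and a random sign is *fair* if its mean is zero. The symbols $\rho,s,\bar s$ are always related as in (1).

### 2.2 Graph Theory

The agents are the nodes of an undirected graph and communicate along its edges. In a connected graph, a message can be relayed to all agents in fewer than $N$ steps. Relaying reveals nothing new to an eavesdropper who reads every edge. We therefore treat all messages as broadcasts.

### 2.3 The Exponent Function

If a random variable $Y$ lies in an interval of length $\varepsilon$ and $\mathbb Ee^Y=1$, then
$$\mathbb Ee^{sY}\ge\exp(-s\bar s\varepsilon^2/8).\tag{3}$$
Indeed, $\ln\mathbb Ee^{sY}$ vanishes at $s=0$ and $s=1$, and its second derivative is a variance bounded by $\varepsilon^2/4$.

**Lemma 2.1** *The function $E$ is strictly increasing in $\rho$, and*
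$$\frac{3\bar s\varepsilon^2}{12+\varepsilon^2}\le E(\rho,\varepsilon)\le\frac{\bar s\varepsilon^2}2.\tag{4}$$
*Moreover, $E(\rho,\varepsilon)\sim\bar s\varepsilon^2/4$ as $\varepsilon\to0$.*

*Proof* Let $Y$ have density $|1-e^{-y}|/(2\cosh\varepsilon-2)$ on $[-\varepsilon,\varepsilon]$. Integration gives $\mathbb Ee^Y=1$ and $\mathbb Ee^{sY}=Z$. The power mean $Z^{1/s}$ is strictly increasing in $s$, which proves the monotonicity. The upper bound follows from (3). Finally,
$$1-Z=\frac1{\cosh\varepsilon-1}\sum_{j\ge2}\big(1-s^{2j-1}-\bar s^{2j-1}\big)\frac{\varepsilon^{2j}}{(2j)!}.$$
Each bracket is at least $3s\bar s$, with equality for $j=2$. This gives the asymptotic relation. Together with $\cosh\varepsilon-1\ge\varepsilon^2/2+\varepsilon^4/24$ and $-\ln Z\ge1-Z$, it also gives the lower bound. ∎

Let $T(f;A)=\bar sA^s+sfA^{-\bar s}$ be the tangent of $f\mapsto f^s$ at $A$. It is at least $f^s$, and it increases as $A$ moves away from $f$. Put
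$$\varphi(y)=\bar se^{sy}+se^{-\bar sy},\qquad \vartheta=\frac{\varphi(-\varepsilon)-1}{\varphi(\varepsilon)+\varphi(-\varepsilon)-2},$$
and
$$U(f;A,B)=\vartheta\,T(f;A)+(1-\vartheta)\,T(f;B).\tag{5}$$
Below, $A$ and $B$ will be a maximum and a minimum. Tangents at a running maximum are familiar from Azéma–Yor martingales [17].

**Lemma 2.2** *Let $0<B\le f\le A$.*

(i) *If $A\le e^\varepsilon B$, then $Z\,U(f;A,B)\le f^s$.*

(ii) *If $A\ge e^\varepsilon B$ and $f\in\{A,B\}$, then $Z\,U(f;A,B)\ge f^s$.*

*Proof* With $u=\ln(A/f)$ and $v=\ln(f/B)$,
$$U=f^s[\vartheta\varphi(u)+(1-\vartheta)\varphi(-v)].$$
The function $\varphi$ is convex, with minimum $\varphi(0)=1$. At both $(u,v)=(\varepsilon,0)$ and $(0,\varepsilon)$, the bracket equals
$$\frac{\varphi(\varepsilon)\varphi(-\varepsilon)-1}{\varphi(\varepsilon)+\varphi(-\varepsilon)-2}=\frac1Z.$$
Convexity on the triangle $u,v\ge0$, $u+v\le\varepsilon$ proves (i). Monotonicity along the axes proves (ii). ∎

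## 3 Problem Formulation

### 3.1 Observation Model

As in [2], agent $i$ observes the stream
$$y_i(t)=H_i(t)\theta^*+\omega_i(t),\qquad t=0,1,\dots,\tag{6}$$
where the matrices $H_i(t)$ are known. We take $\theta^*$ in the unit ball of $\mathbb R^n$ and make the following assumptions.

A1) The communication graph is connected.

A2) Each agent has a type $k\in\{1,\dots,m\}$. For an agent $i$ of type $k$, $\bigcap_t\ker H_i(t)=\mathcal K_k$, and the smallest eigenvalue of $\sum_{\tau\le t}H_i^{\rm T}(\tau)H_i(\tau)$ on $\mathcal K_k^\perp$ tends to infinity. Moreover, $\bigcap_k\mathcal K_k=\{0\}$ and $\|H_i(t)v\|_1\le\bar H\|v\|$ for all $v$.

A3) Each agent's noise has zero mean and bounded covariance, and is uncorrelated in time. The joint law of the noises does not depend on $\theta^*$.

A4) There are $N_k$ agents of type $k$, each with budget $\varepsilon_k>0$, and $N_k/N\to\alpha_k>0$ as $N\to\infty$. The quantities $n,m,\mathcal K_k,\varepsilon_k,\bar H$ and the radius $\delta$ below are fixed.

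Let $P_k$ be the orthogonal projector onto $\mathcal K_k^\perp$, and let $\varepsilon(i)$ denote the budget of agent $i$.

### 3.2 Differential Privacy

**Definition 3.1** (Algorithm) An algorithm produces a transcript $z_0,z_1,\dots$ with entries in standard Borel spaces. The entry $z_0$ is public randomness, independent of the data. For $j\ge1$, a scheduled agent draws $z_j$ from a Markov kernel that depends on $z_0,\dots,z_{j-1}$ and on its own stream. Blank messages are allowed. The estimate $\hat\theta$ is a measurable function of the whole transcript.

**Definition 3.2** (Privacy) Fix $\delta\in(0,\infty]$. Two streams are *adjacent* if $\|y_i(t)-y_i'(t)\|_1\le\delta$ for all $t$. An algorithm is *private* if replacing the stream of any one agent $i$ by an adjacent stream changes the probability of every transcript event by a factor of at most $e^{\varepsilon(i)}$.

An algorithm is *compositional* if each kernel is $\varepsilon_j'$-differentially private given the past, and the numbers $\varepsilon'_j$ of agent $i$ sum to at most $\varepsilon(i)$ along every transcript. The $\varepsilon_j'$ may depend on earlier messages.

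**Remark 3.3** The all-iterations guarantee in [2, Theorem 4.17] has this form and is obtained by composition. Definition 3.1 covers hidden states and independent private seeds, since these can be integrated out given the transcript. It excludes shared keys that are hidden from the eavesdropper.

The objective is to determine
$$R_N(p)=\inf_{\text{private algorithms}}\ \sup_{\|\theta^*\|\le1}\mathbb E\|\hat\theta-\theta^*\|^p.\tag{7}$$

### 3.3 The Optimal Tradeoff

Put $\rho_\varepsilon=\min\{1,(2e^{2\varepsilon}-2)^{-1}\}$ and
$$c(\varepsilon)=\min\Big\{\frac{e^{-\varepsilon}(1-e^{-\varepsilon/4})^2}{640},\,E(\rho_\varepsilon,\varepsilon)\Big\},\qquad c_*=\min_k\alpha_kc(\varepsilon_k).\tag{8}$$

**Theorem 3.4** *Suppose that* A1)–A4) *hold, $p>0$ and $\Lambda_p\le c_*$. Then, for every $\delta\in(0,\infty]$,*
$$\lim_{N\to\infty}-\frac1N\ln R_N(p)=\Lambda_p.$$
*The condition $\Lambda_p\le c_*$ holds for all sufficiently small $p$.*

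**Corollary 3.5** *There is an absolute constant $n_0$ with the following property. Suppose that* A1)–A4) *hold with one type, $\varepsilon\le1$ and $n\ge n_0$. Then*
$$R_N(2)=\exp\{-NE(2/n,\varepsilon)+o(N)\},\qquad E(2/n,\varepsilon)\ge\frac{6\varepsilon^2}{(12+\varepsilon^2)(n+2)}.$$
*Every compositional algorithm has worst-case mean-square error at least $\exp\{-N\varepsilon^2/(4n+8)-o(N)\}$.*

Section 4 constructs the algorithm. Section 5 proves the lower bound and completes both proofs.

## 4 The Refine-and-Rewind Algorithm

Let $\Lambda=\min\{\Lambda_p,c_*\}\in(0,1)$ and fix $\eta\in(0,\Lambda)$. Set
$$l_0=\lceil\Lambda/\eta\rceil,\quad J=\lceil(5+l_0)/\eta\rceil,\quad\Delta_l=e^{-l\eta N/p},\quad M_k=\lfloor N_k/J\rfloor,$$
and $\mathcal P=\{\min(1,p/d):1\le d\le n\}$. Asymptotic notation refers to $N\to\infty$ with $\eta$ fixed. When treating one type, we drop the index $k$ and write
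$$a=1-e^{-\varepsilon/4},\qquad \pi=e^{-\varepsilon}/5.$$

Most agents will send many weakly biased signs and stop according to the following walk. Given $h\in(0,1)$ and signs $\xi_1,\xi_2,\dots$, put
$$\ell=\ln\frac{1+h}{1-h},\qquad w_0=0,\qquad w_r=w_{r-1}+\ln(1+h\xi_r).$$
The walk stops when its range exceeds $\varepsilon-\ell$, or after $D$ steps. Let $L$ be the exponential of its last value. The stopped walk is *eligible* if it has visited both $[\varepsilon/4,\infty)$ and $(-\infty,-\varepsilon/4]$.

Write $\mathbb P_0$ and $\mathbb P_h$ for independent signs of mean $0$ and $h$. On stopped sequences, $L=d\mathbb P_h/d\mathbb P_0$.

**Lemma 4.1** *One can choose $h$ and $D$, independent of $N$, such that $\mathbb P_h(\text{eligible})\ge\pi$ and*
$$(\mathbb E_0L^s)^{1/s}\le e^{-E(\rho,\varepsilon)+\eta}\qquad\text{for all }\rho\in\mathcal P.$$

*Proof* First take $D=\infty$ and $\ell\le\varepsilon/20$. The walk is bounded and stops almost surely.

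Let $A_r$ and $B_r$ be the running maximum and minimum of $e^{w_r}$. Define $U$ by (5) with budget $\varepsilon-\ell$. Under $\mathbb P_0$, $e^{w_r}$ is a martingale, and $U$ is affine in its first argument. Moving a tangent point to the current value can only decrease $U$. Hence $U(e^{w_r};A_r,B_r)$ is a bounded supermartingale starting at $1$. Lemma 2.2(ii) gives $\mathbb E_0L^s\le Z(s,\varepsilon-\ell)$.

Under $\mathbb P_h$, $e^{-w_r}$ is a martingale. The walk first leaves $(-\varepsilon/4,\varepsilon/4)$ at a point of modulus at most $0.3\varepsilon$. Suppose that it leaves upward. By optional stopping, it then reaches $-\varepsilon/4$ before $\varepsilon/2$ with probability at least $(e^{0.2\varepsilon}-1)/(e^{0.8\varepsilon}-1)$. If it leaves downward, it reaches $\varepsilon/4$ before $-\varepsilon/2$ with probability at least $(1-e^{-0.2\varepsilon})/(1-e^{-0.8\varepsilon})$. Both bounds are at least $e^{-\varepsilon}/4$. Before this second exit the range is below $3\varepsilon/4$, so the walk has not stopped.

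Now take $h$ small and then $D$ large, using continuity of $Z$ and bounded convergence. ∎

For a prefix $\sigma$ of a stopped sign sequence, let $u_\rho(\sigma)=\mathbb E_0[L^s\mid\sigma]/\mathbb E_0L^s$. Define the *score* of $M$ prefixes by
$$W(\sigma_1,\dots,\sigma_M)=\frac1{|\mathcal P|}\sum_{\rho\in\mathcal P}\prod_{i=1}^Mu_\rho(\sigma_i).\tag{9}$$
It equals $1$ on empty prefixes, and $|\ln W|=O(N)$. Appending a sign $\xi$ to one unfinished prefix changes $W$ to $W+\xi W'$, where $W'$ does not depend on $\xi$.

We now describe the algorithm.

**Labels** The agents wait until a time $t_N$, chosen later. Agent $i$ of type $k$ then computes its least-squares estimate $v_i$ of $P_k\theta^*$. For $1\le l\le l_0+1$, define the *label*
$$q_{k,l}(v)=\lfloor P_kv/\Delta_l+\zeta_{k,l}\rfloor\in\mathbb Z^n,$$
where the $\zeta_{k,l}$ are public and uniform on $[0,1)^n$. Each stage $j$ and type $k$ also has a public hash function $\chi_{j,k}:\mathbb Z^n\to[0,1)$. All hash values are independent and uniform.

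**Records** A *record* from stage $j$ consists of a level $l$ and intervals $I_{j,1},\dots,I_{j,m}$. A point $v$ *satisfies* it if $\chi_{j,k}(q_{k,l}(v))\in I_{j,k}$ for all $k$.

The agents keep a public stack of records, initially empty. Its *candidate set* consists of the points of the unit ball that satisfy all its records. Its *level* is one plus the largest $l\in\{0,\dots,l_0\}$ for which the candidate set has diameter at most $\kappa\Delta_l$. The empty set has diameter zero. The constant $\kappa\ge2$ is chosen so that, for every nonempty set $\mathcal J$ of types,
$$\operatorname{dist}\Big(v,\bigcap_{k\in\mathcal J}\mathcal K_k\Big)\le\frac\kappa{2\sqrt n}\max_{k\in\mathcal J}\|P_kv\|.$$
Such a constant exists by equivalence of norms.

**Stages** Initially, $M$ agents of each type are appointed *verifiers*. Each stage appoints $M$ unused agents of each type as *walkers*. Let $l$ be the level of the stack at the start of stage $j$. Each agent computes $X=\chi_{j,k}(q_{k,l}(v_i))$. An agent *dissents* if $v_i$ violates the condition for its own type in some record of the stack.

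Each type starts from $I=[0,1)$ and performs $D$ rounds of message passing, each followed by an index transmission. It then performs an alarm test.

**Message passing** In a round, the walkers whose walks have not stopped speak in a fixed order. Each receives a public cut point $x_0$, which defines $b(x)=1$ for $x\ge x_0$ and $b(x)=-1$ otherwise. If the walker does not dissent and $X\in I$, it sends $z=\xi\,b(X)$, where $\xi$ is a fresh private sign of mean $h$. Otherwise it sends a fair sign.

Each $x\in I$ implies the signs $z\,b(x)$, and hence values $W(x)$ and $W'(x)$ of the score and its next increment. The cut is the smallest point in the closure of $I$ for which
$$\int_Ib(x)W'(x)\,dx=0.$$
It exists by the intermediate value theorem. The cuts of one round divide $I$ into at most $M+1$ pieces.

**Index transmission** The pieces are numbered from $0$. The number of the piece containing $X$ is sent as $\lceil\log_2(M+1)\rceil$ binary digits. An agent with $X\notin I$ uses the number $0$.

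For each digit, the guesses $0,1,0,1,\dots$ are tested until one is accepted. In a test, the verifiers answer in order. A verifier that disagrees with the guess, and has never disagreed before, sends a sign of mean $a$ and becomes *spent*. In every other case it sends a fair sign.

The guess is rejected at the first $y\le M$ for which the first $y$ answers sum to at least $ay/2+\sqrt M$. Those $y$ verifiers are then replaced by unused agents. If there is no such $y$, the guess is accepted.

Let $R$ count these replacements during the stage. The type aborts the stage and raises an alarm as soon as $R>M$ or the received number is not that of a piece. Otherwise, $I$ becomes the received piece. The implied signs are constant on it, and they are used to update the public walks.

**Alarm test** Each walker with an eligible walk sends one more sign. This sign has mean $a$ if the walker dissents and is fair otherwise. The type raises an alarm if fewer than $\pi M/2$ walks are eligible, or if the average of these signs is at least $a/2$.

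**Estimation update** If no type raises an alarm, the final intervals are pushed onto the stack as a record of level $l$. Otherwise they are discarded, the top record is removed if there is one, and all verifiers are replaced.

A stage uses at most $4M_k$ new agents of type $k$. The algorithm stops when some type has fewer than $4M_k$ unused agents, so for large $N$ there are at most $2J$ stages. Take the longest prefix of the final stack whose candidate set is nonempty. All agents output the center of the smallest ball containing that set.

### 4.1 Privacy Analysis

**Theorem 4.2** *The algorithm is private, even for $\delta=\infty$.*

*Proof* Fix a transcript. It determines all roles, cuts, intervals and public walks. Given the public randomness, its probability is a product of one factor per agent, and only the $i$-th factor depends on stream $i$. Divide each factor by its value when all signs are fair.

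For a verifier, the ratio is $1$ or $1\pm a$. These values differ by a factor of at most $e^{\varepsilon/2}$.

For a walker, let $w_-$ and $w_+$ be the extreme values of its public walk just before the rounds in which it speaks. The stopping rule gives $w_+-w_-\le\varepsilon-\ell$. Thus
$$\mathcal I=[\,w_-+\ln(1-h),\ w_++\ln(1+h)\,]$$
has length at most $\varepsilon$. It contains every value of the walk.

Suppose that the stream makes the walker not dissent. Let $r$ be the last round in which it speaks with $X\in I$. In the earlier rounds, its values $b(X)$ agree with those of the received pieces. In the later rounds, its signs are fair. Its log-ratio is therefore $w_{r-1}+\ln(1\pm h)\in\mathcal I$.

If the stream makes the walker dissent, the log-ratio is $0$, or it is $\ln(1\pm a)$ and the walk is eligible. In the latter case $\ln(1\pm a)\in[-\varepsilon/4,\varepsilon/4]\subseteq\mathcal I$.

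So the log-ratio lies in $\mathcal I$ for every stream. ∎

**Remark 4.3** The alarm costs no privacy, because it uses only a part of the likelihood range that the walk has already covered. This allows the leading digits of $\theta^*$ to be checked repeatedly without reducing the exponent.

### 4.2 Accuracy Analysis

We first study the *ideal run*, in which every agent uses the labels of $\theta^*$. All agents of a type then share $X$. A stack is *correct* if its candidate set contains $\theta^*$. We draw the walkers' private signs in advance, and write $W^*$ for the score of their stopped sequences.

**Lemma 4.4** *Suppose that a stage starts with a correct stack, and that a type neither aborts nor accepts a wrong guess. Then its final interval contains $X$ and has length at most $1/W^*$. In addition, the unconditional law of $W^*$ satisfies*
$$\mathbb E(W^*)^{-\rho}\le n\,e^{-M(E(\rho,\varepsilon)-\eta)},\qquad\rho\in\mathcal P.\tag{10}$$

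*Proof* The integral $\int_IW(x)\,dx$ starts at $1$. By the choice of the cut, no message changes it. Passing to a piece can only reduce it. On the final interval the implied signs are the true ones, so $W(x)=W^*$ there. This proves the first claim.

Since $1-s\rho=s$, a complete stopped sequence satisfies
$$\mathbb E_hu_\rho^{-\rho}=(\mathbb E_0L^s)^\rho\,\mathbb E_0L^{1-s\rho}=(\mathbb E_0L^s)^{1/s}.$$
Now use $W^*\ge n^{-1}\prod_iu_\rho(\sigma_i)$, independence, $\rho\le1$ and Lemma 4.1. ∎

**Lemma 4.5** *Suppose that no verifier of a type is spent at the start of a stage. Let $R'$ count the replacements in its index transmissions before any wrong guess is accepted. Conditionally on the past, the hash functions and the walkers' private signs,*
$$\mathbb Ee^{a^2R'/16}\le e^{o(N)},\qquad\mathbb P(\text{a wrong guess is accepted})\le e^{-a^2M/16+o(N)}.$$

*Proof* Until a wrong guess is accepted, every test starts with unspent verifiers. Apply the Chernoff–Hoeffding bound with parameter $a/2$ for a right guess and $a/4$ for a wrong one:
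$$\mathbb P(\text{a right guess is rejected at }y)\le e^{-a\sqrt M/2-a^2y/8},$$
$$\mathbb P(\text{a wrong guess survives }y\text{ answers})\le e^{a\sqrt M/4-3a^2y/32}.$$
Summing over the rejection time $y$ bounds $\mathbb E[e^{a^2y/16};\text{rejection}]$ by $Ce^{-a\sqrt M/2}$ for a right guess and by $Ce^{a\sqrt M/4}$ for a wrong one. Here $C$ depends only on $a$.

Right and wrong guesses alternate, and the product of these two bounds tends to zero. Hence one digit contributes a factor $e^{O(\sqrt M)}$ to the exponential moment. The expected number of wrong guesses tested for one digit is at most $2$ for large $M$. There are $O(\ln M)$ digits, and both claims follow. ∎

A stage that starts with a correct stack is *good* if it pushes a record and the stack remains correct. A stage that starts with an incorrect stack is *good* if it raises an alarm. All other stages are *faulty*.

**Lemma 4.6** *Given the past, a stage is faulty with probability at most $e^{-8c_*N/J+o(N)}$.*

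*Proof* If the stack is incorrect, all agents of some type dissent. That type fails to raise an alarm only if at least $\pi M/2$ signs of mean $a$ have average below $a/2$. This has probability at most $e^{-\pi a^2M/16}$.

If the stack is correct, no verifier is spent. Indeed, the previous stage, if any, either replaced all verifiers or pushed a correct record. In the latter case it accepted no wrong guess.

A fault therefore requires one of four events for some type:

- A wrong guess is accepted.
- $R'>M$.
- Fewer than $\pi M/2$ of the true walks are eligible.
- At least $\pi M/2$ fair alarm signs have average at least $a/2$.

By Lemma 4.5, the first two have probability at most $e^{-a^2M/16+o(N)}$. By Lemma 4.1 and Chernoff's bound, the third has probability at most $e^{-\pi M/8}$. The fourth has probability at most $e^{-\pi a^2M/16}$. Finally, $\pi a^2/16\ge8c(\varepsilon)$ and $M_k=\alpha_kN/J+o(N)$. ∎

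**Theorem 4.7** *Under* A1)–A4)*, for every $p>0$,*
$$\liminf_{N\to\infty}-\frac1N\ln R_N(p)\ge\min\{\Lambda_p,c_*\}.$$

*Proof* *Step 1: Reduction to the ideal run.* By A2) and A3), $\mathbb E\|v_i-P_k\theta^*\|^2\to0$ as $t_N\to\infty$, uniformly in $\theta^*$. Because of the uniform shifts, the level-$l$ labels of $v_i$ and $\theta^*$ differ with probability at most $\mathbb E\|v_i-P_k\theta^*\|_1/\Delta_l$. Choose $t_N$ so that the actual and ideal runs differ with probability at most $e^{-N^2}$. The error never exceeds $2$, so it suffices to treat the ideal run. We condition on the shifts.

*Step 2: Counting agents.* Let $G$ be the set of stages whose records form the longest correct prefix of the final stack. These stages are good. Let $F$ be the set of faulty stages.

Consider the length of the longest correct prefix minus the number of records above it. A good stage increases this quantity by one, and a faulty stage decreases it by at most one. Hence at most $2|F|$ stages lie outside $G$.

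A stage $j\in G$ uses $M_k+r_{j,k}$ agents of type $k$, where $r_{j,k}\le M_k$ is its number of replacements. Every other stage uses at most $4M_k$. There are $M_k$ initial verifiers, and some type ends with fewer than $4M_k$ unused agents. Counting the agents of that type gives
$$|G|+8|F|+\sum_{j\in G}\sum_k\frac{r_{j,k}}{M_k}\ge J-5.\tag{11}$$

Let $l^*$ be the level of the correct prefix. Its candidate set contains $\theta^*$, and $\hat\theta$ lies in the closed convex hull of that set. Thus
$$\|\hat\theta-\theta^*\|^p\le\kappa^pe^{-(l^*-1)\eta N}.\tag{12}$$
If $l^*=l_0+1$, this is at most $\kappa^pe^{-\Lambda N}$. Assume from now on that $l^*\le l_0$.

*Step 3: Competing labels.* For each level $l$ that occurs in $G$, let $G_l$ consist of the stages of $G$ with that level, except the last one. When that last stage began, the candidate set had diameter in $(\kappa\Delta_l,\kappa\Delta_{l-1}]$. So some point $v$ satisfies all the records of $G_l$ and
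$$\kappa\Delta_l/2<\|v-\theta^*\|\le\kappa\Delta_{l-1}.$$

Let $V_l$ be the intersection of the $\mathcal K_k$ over the types for which $v$ and $\theta^*$ have the same level-$l$ label. An empty intersection is $\mathbb R^n$. By the choice of $\kappa$, $\operatorname{dist}(v-\theta^*,V_l)\le\kappa\Delta_l/2$. Hence $d_l=\dim V_l\ge1$. The two labels differ for every $k\in S(V_l)$.

For a given $V_l$, all such points $v$ are covered by $O((\Delta_{l-1}/\Delta_l)^{d_l})$ balls of radius $\Delta_l$. They therefore have at most $Ce^{d_l\eta N/p}$ label vectors, where $C$ does not depend on $N$.

Put $\rho_l=\min(1,p/d_l)$. Then
$$\sum_{k\in S(V_l)}\alpha_kE(\rho_l,\varepsilon_k)\ge\Lambda.\tag{13}$$
If $p\le d_l$, this follows from (2). Otherwise, it follows from $S(V_l)\ne\emptyset$ and $\alpha_kE(1,\varepsilon_k)\ge c_*$.

*Step 4: Probability of a scenario.* A *scenario* specifies $G$, $F$, $l^*$, the levels in $G$, the subspaces $V_l$, and the integers $r_{j,k}$ and $g_{j,k}=\lfloor\ln W^*_{j,k}\rfloor$ for $j\in G$. The number of stages is bounded, so there are only polynomially many scenarios. Fix one that satisfies (11).

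Consider $j\in G$, given a past with a correct stack of the prescribed level. By Lemma 4.5, the probability that this stage is good with the prescribed integers is at most
$$e^{o(N)}\prod_ke^{-a_k^2r_{j,k}/16}\;\mathbb P(\lfloor\ln W^*_{j,k}\rfloor=g_{j,k}).$$
For $j\in G_l$ and $k\in S(V_l)$, Markov's inequality and (10) bound the last probability by
$$\exp\{\rho_lg_{j,k}-M_k(E(\rho_l,\varepsilon_k)-\eta)+O(1)\}.$$
In all other cases we bound it by $1$.

The hash value of a fixed wrong label is uniform and independent of the messages of the stage. By Lemma 4.4, requiring it to lie in $I_{j,k}$ contributes a further factor $e^{-g_{j,k}}$.

Let $g_l=\sum_{j\in G_l}\sum_{k\in S(V_l)}g_{j,k}$. At each level we may either sum over the competing label vectors or ignore them. The better choice depends only on the scenario. It contributes
$$\min\{1,Ce^{d_l\eta N/p-g_l}\}\le C^{\rho_l}e^{\eta N-\rho_lg_l},$$
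because $\min(1,x)\le x^{\rho_l}$ and $\rho_ld_l\le p$.

Multiply these bounds by successive conditioning over the stages, using Lemma 4.6 for those in $F$. The terms $\rho_lg_l$ cancel. Now use (13), $a_k^2/16\ge\Lambda/\alpha_k$ and $\sum_l|G_l|\ge|G|-l_0$. The scenario has probability at most
$$\exp\Big\{l^*\eta N-\frac{(\Lambda-\eta)N}J\Big(|G|-l_0+8|F|+\sum_{j\in G}\sum_k\frac{r_{j,k}}{M_k}\Big)+o(N)\Big\}.$$

By (11), the inner bracket is at least $(1-\eta)J$. Multiplying by (12) and summing over the scenarios gives
$$\mathbb E\|\hat\theta-\theta^*\|^p\le\exp\{-[(1-\eta)(\Lambda-\eta)-\eta]N+o(N)\},$$
uniformly in $\theta^*$. Letting $\eta\to0$ completes the proof. ∎

**Remark 4.8** The algorithm establishes an attainable accuracy and is not claimed to be efficient. Its candidate sets may require exhaustive search. With nondegenerate Gaussian noise, an exponentially small error needs exponentially many measurements even without privacy.

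## 5 Lower Bounds for Private Algorithms

### 5.1 The Rényi Radius of the Transcript

We use the condition
$$2\rho(e^{2\varepsilon}-1)\le1,\qquad\text{equivalently}\qquad2\bar se^{2\varepsilon}\le1+\bar s.\tag{14}$$

**Lemma 5.1** *Suppose that* (14) *holds. Let $A',B'$ be integrable functions on a probability space, with $0<B'\le A'\le e^\varepsilon B'$. There is a probability density $q$, depending only on $A'$ and $B'$, such that*
$$\int q^{\bar s}\,U(f';A',B')\ge U(f;A,B)$$
*whenever $f'\ge0$, $f=\int f'$ and $\int B'\le B\le f\le A\le\int A'$.*

*Proof* Moving a tangent point away from $f$ increases $U$. We may therefore assume $A=\int A'$ and $B=\int B'$, so that $A\le e^\varepsilon B$. Define
$$\beta=\vartheta A^{-\bar s}+(1-\vartheta)B^{-\bar s},\qquad\gamma(A,B)=\beta^{-1/\bar s},\qquad\lambda(A,B)=\frac{\vartheta A^s+(1-\vartheta)B^s}\beta.$$
Both $\gamma$ and $\lambda$ are homogeneous of degree one and lie in $[B,A]$. Moreover, $U=\gamma^{-\bar s}(\bar s\lambda+sf)$.

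At $(A,B)=(x,1)$ with $1\le x\le e^\varepsilon$, put $u=\vartheta x^{-\bar s}/\beta\in(0,1)$. Then
$$\frac{du}{dx}=-\frac{\bar su(1-u)}x,\qquad\frac{d\gamma}{dx}=\frac{\gamma u}x,\qquad\lambda=1+u(x-1).$$
Differentiating again gives
$$-\frac{d^2\gamma}{dx^2}=(1+\bar s)\,\gamma\,\frac{u(1-u)}{x^2},$$
$$-\frac{d^2\lambda}{dx^2}=\bar s\,\big[2x-(x-1)(1+\bar s(1-2u))\big]\frac{u(1-u)}{x^2}.$$
The square bracket is at most $2e^\varepsilon$, and $\gamma\ge1$. By (14), both $\gamma$ and $e^{-\varepsilon}\gamma-\lambda$ are concave in $x$. By homogeneity, they are concave on the cone $B\le A\le e^\varepsilon B$.

Write $\gamma_0,\lambda_0$ for the values at $(A,B)$. Put $\gamma_1=\int\gamma(A',B')$ and $\lambda_1=\int\lambda(A',B')$. Jensen's inequality gives
$$\gamma_1\le\gamma_0,\qquad\lambda_0-\lambda_1\le e^{-\varepsilon}(\gamma_0-\gamma_1).$$
Also $\bar s\lambda_0+sf\ge B\ge e^{-\varepsilon}\gamma_0$. Hence
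$$\bar s\lambda_1+sf\ge(\bar s\lambda_0+sf)\Big[1-\bar s\Big(1-\frac{\gamma_1}{\gamma_0}\Big)\Big]\ge(\bar s\lambda_0+sf)\Big(\frac{\gamma_1}{\gamma_0}\Big)^{\bar s}.$$
Take $q=\gamma(A',B')/\gamma_1$. The integral in the lemma equals $\gamma_1^{-\bar s}(\bar s\lambda_1+sf)$, which proves the claim. ∎

**Theorem 5.2** *Consider data sets $(y_1^x,\dots,y_N^x)$ indexed by a finite set $\mathcal X$. Suppose that, for each $i$, the streams $y_i^x$ are pairwise adjacent. Let $\mathcal S$ be the set of agents whose stream depends on $x$, and let $P_x$ be the transcript law of a private algorithm.*

*If* (14) *holds for the budgets in $\mathcal S$, there is a probability law $Q$ such that*
$$\int(dP_x)^s(dQ)^{\bar s}\ge\prod_{i\in\mathcal S}Z(s,\varepsilon(i))\qquad\text{for all }x\in\mathcal X.\tag{15}$$
*For a compositional algorithm, the same holds with the factors $\exp(-s\bar s\varepsilon(i)^2/8)$, and* (14) *is not needed.*

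*Proof* Let $\mu_j$ be the average over $x$ of the kernels for $z_j$, and let $\mu$ be the transcript law that these averages generate. Let $k_j(x)$ be the density of the $x$-th kernel with respect to $\mu_j$. Let $f_{i,j}(x)$ be the product of these densities over the messages of agent $i$ up to step $j$. Put
$$A_{i,j}=\max_xf_{i,j}(x),\qquad B_{i,j}=\min_xf_{i,j}(x).$$

Giving each agent $i$ the stream $y_i^{x_i}$, for arbitrary $x_1,\dots,x_N$, produces the density $\prod_if_{i,j}(x_i)$. We claim that, $\mu$-almost surely,
$$0<B_{i,j}\le A_{i,j}\le e^{\varepsilon(i)}B_{i,j}.$$
Argue by induction on $j$. Apply privacy to two such data sets that differ only at the speaker. The other factors are positive and cancel, which gives the upper bound. The new densities average to one, so they cannot all vanish. This gives positivity.

At step $j$ with speaker $i\in\mathcal S$, keeping the previous maximizer and minimizer shows that
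$$\int A_{i,j}\,d\mu_j\ge A_{i,j-1},\qquad\int B_{i,j}\,d\mu_j\le B_{i,j-1}.$$
Let $q_j$ be the density from Lemma 5.1. It is jointly measurable and does not depend on $x$. For a speaker outside $\mathcal S$, take $q_j=1$. Let $Q$ be generated by the law of $z_0$ and the kernels $q_j\mu_j$.

Write $U_i$ for (5) with budget $\varepsilon(i)$. By Lemma 5.1,
$$\int\Big(\prod_{j'\le j}q_{j'}\Big)^{\bar s}\prod_{i\in\mathcal S}U_i\big(f_{i,j}(x);A_{i,j},B_{i,j}\big)\,d\mu$$
is nondecreasing in $j$, and it starts at $1$. Lemma 2.2(i) gives (15) for every finite prefix of the transcript. Rényi divergence of order $s$ on an increasing sequence of $\sigma$-fields converges to its value on the generated $\sigma$-field [18]. So (15) holds for the whole transcript.

For a compositional algorithm, take $q_j$ proportional to $\min_xk_j(x)$. Then $\ln(k_j(x)/q_j)$ lies in an interval of length $\varepsilon_j'$. By (3),
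$$\int k_j(x)^sq_j^{\bar s}\,e^{s\bar s\varepsilon_j'^2/8}\,d\mu_j\ge1.$$
Iterate this inequality, using $\sum\varepsilon_j'^2\le\varepsilon(i)^2$ over the messages of each $i\in\mathcal S$, and pass to the limit as before. ∎

### 5.2 Accuracy Analysis

**Theorem 5.3** *Assume* A2)–A4)*. Let $V$ have dimension $d\ge1$ and put $\rho=p/d$. If* (14) *holds for every $\varepsilon_k$ with $k\in S(V)$, then*
$$\limsup_{N\to\infty}-\frac1N\ln R_N(p)\le\sum_{k\in S(V)}\alpha_kE(\rho,\varepsilon_k).$$
*If* (7) *is restricted to compositional algorithms, the bound holds with $\bar s\varepsilon_k^2/8$ in place of $E(\rho,\varepsilon_k)$, without* (14)*.*

*Proof* Put $r=\min(1,\delta/\bar H)/\sqrt n$. In orthonormal coordinates on $V$, let
$$\mathcal X=(r/\nu)\{0,\dots,\nu-1\}^d.$$
Fix a realization of the noise and let $y_i^x(t)=H_i(t)x+\omega_i(t)$. These streams are pairwise adjacent, and they depend on $x$ only for the types in $S(V)$. Let $\Pi$ be the resulting lower bound in Theorem 5.2.

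Put $\psi_x=1+\nu\|\hat\theta-x\|/r$. At most $(2u)^d$ grid points have $\psi_x\le u$. Ordering the points by distance from $\hat\theta$ gives
$$\sum_x\psi_x^{-d}\le2^d(1+d\ln\nu).$$
Since $ps=d\bar s$, Hölder's inequality yields
$$\nu^d\,\Pi\le\Big(\sum_x\int\psi_x^p\,dP_x\Big)^s\Big(\int\sum_x\psi_x^{-d}\,dQ\Big)^{\bar s}.$$
Rearrange and then integrate over the noise:
$$\frac1{\nu^d}\sum_{x\in\mathcal X}\mathbb E_{\theta^*=x}\Big(\frac r\nu+\|\hat\theta-x\|\Big)^p\ge\frac{r^p\,\Pi^{1/s}}{[2^d(1+d\ln\nu)]^\rho}.\tag{16}$$
Take $\nu=\lceil e^{N^2}\rceil$ and use $(u+v)^p\le2^p(u^p+v^p)$. The denominator is polynomial in $N$, and the term $r/\nu$ is negligible. ∎

*Proof of Theorem 3.4* Theorem 4.7 gives one inequality. For the other, let $V$ attain the minimum in (2). For each $k\in S(V)$,
$$\alpha_kE(p/\dim V,\varepsilon_k)\le\Lambda_p\le c_*\le\alpha_kE(\rho_{\varepsilon_k},\varepsilon_k).$$
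By Lemma 2.1, $p/\dim V\le\rho_{\varepsilon_k}$. Thus (14) holds and Theorem 5.3 applies. Finally, (4) shows that $\Lambda_p\to0$ as $p\to0$. ∎

*Proof of Corollary 3.5* With one type, $\Lambda_2=E(2/n,\varepsilon)$, and this is at most $\varepsilon^2/(n+2)$ by (4). For $\varepsilon\le1$ we have $\rho_\varepsilon\ge1/13$. So (4) and (8) give $c(\varepsilon)\ge c_0\varepsilon^2$ with an absolute constant $c_0>0$. Take $n_0=\lceil1/c_0\rceil$, and apply Theorem 3.4, (4) and Theorem 5.3. ∎

**Remark 5.4** The resulting $n_0$ is in the tens of thousands and has not been optimized. It cannot be reduced to $1$, as the following two-point argument shows.

Take one type and two nearby parameter values, indexed by $0$ and $1$. In the proof of Theorem 5.2, put $L_i=f_{i,j}(1)/f_{i,j}(0)\in[e^{-\varepsilon},e^\varepsilon]$. The smallest sum of the two testing errors is the $P_0$-mean of $\min(1,\prod_iL_i)$. This function is concave in each $L_i$, so it dominates its multi-affine interpolant at the corners. Every product of distinct $L_i$ has $P_0$-mean one. Hence, for every $j$ and in the limit, the testing error is at least that of $N$ independent randomized responses, as also follows from [19].

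The exponent is therefore at most $\ln\cosh(\varepsilon/2)\le\varepsilon^2/8$. For $n=1$ and $\varepsilon\le1$, (4) gives $\Lambda_2\ge2\varepsilon^2/13$, which is larger.

**Remark 5.5** The Laplace calibration of DP-CI is linear in $\delta$. With a finite total budget $\varepsilon$, the same algorithm is thus compositional for radius $\delta/\sqrt N$ and budget $\varepsilon/\sqrt N$. In (16), $\Pi$ is then bounded below and $r$ has order $N^{-1/2}$. A large fixed $\nu$ shows that every estimate based on its transcript has worst-case mean-square error of order at least $1/N$. The optimal error is exponentially small by Theorem 4.7.

## 6 Example

Consider copies of the five sensors simulated in [2], with a common budget $\varepsilon$. Replace each of the two coordinates by a block of $b$ coordinates, so that $n=2b$. Type 1 observes the first block, type 2 the second, and type 3 both. Their proportions are $(2/5,1/5,2/5)$.

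Since $E$ is increasing in $\rho$, it suffices in (2) to consider $\mathbb R^n$ and the nonzero intersections of the $\mathcal K_k$. Thus
$$\Lambda_p=\min\Big\{(\alpha_2+\alpha_3)E\Big(\frac pb,\varepsilon\Big),\ (\alpha_1+\alpha_3)E\Big(\frac pb,\varepsilon\Big),\ E\Big(\frac p{2b},\varepsilon\Big)\Big\}.$$
By Theorem 3.4, this is the exact exponent for $b=1$ and small $p$, and for $p=2$ and large $b$.

For large $b$, the ratio $E(2/b,\varepsilon)/E(1/b,\varepsilon)$ is close to $2$. The proportions above then give $\Lambda_2=E(1/b,\varepsilon)$. The network has the same mean-square exponent as if every agent observed the whole parameter, although three fifths of the agents see only half of it.

With proportions $(0.7,0.1,0.2)$, the second block becomes the bottleneck. For large $b$ the exponent falls to $0.3E(2/b,\varepsilon)$, about $60\%$ of its former value.

## 7 Conclusion

This paper has determined the optimal error exponent of differentially private distributed parameter estimation with one finite budget for all iterations. The result holds for collectively observable networks with finitely many sensor types, whenever the exponent (2) is below the threshold (8). It covers small moments in every such network, and the mean-square error of fully observing agents in high dimension when $\varepsilon\le1$. In the latter case, adding per-message budgets loses about half of the exponent or more.

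The exact mean-square exponent in low dimension remains open. So do the smallest dimension in which the formula holds and the effect of faulty agents.

## References

[1] Kar S, Moura J M F, and Ramanan K, Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication, *IEEE Transactions on Information Theory*, 2012, **58**(6): 3575–3605.

[2] Wang J M, Tan J W, and Zhang J F, Differentially private distributed parameter estimation, *Journal of Systems Science and Complexity*, 2023, **36**: 187–204.

[3] Chen Z and Wang Y, Locally differentially private distributed online learning with guaranteed optimality, arXiv: 2306.14094.

[4] Kent A, Berrett T B, and Yu Y, Rate optimality and phase transition for user-level local differential privacy, arXiv: 2405.11923.

[5] Joseph M, Mao J, Neel S, et al., The role of interactivity in local differential privacy, arXiv: 1904.03564.

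[6] Duchi J and Rogers R, Lower bounds for locally private estimation via communication complexity, arXiv: 1902.00582.

[7] Wang S, Huang L, Wang P, et al., Mutual information optimally local private discrete distribution estimation, arXiv: 1607.08025.

[8] Horstein M, Sequential transmission using noiseless feedback, *IEEE Transactions on Information Theory*, 1963, **9**(3): 136–143.

[9] Pan M, Actual knowledge gain as privacy loss in local privacy accounting, arXiv: 2307.08159.

[10] Schulman L J, Communication on noisy channels: A coding theorem for computation, *IEEE Symposium on Foundations of Computer Science*, 1992.

[11] Kaplan H, Mansour Y, and Stemmer U, The sparse vector technique, revisited, *Conference on Learning Theory*, 2021.

[12] Sahai A, Why do block length and delay behave differently if feedback is present?, *IEEE Transactions on Information Theory*, 2008, **54**(5): 1860–1886.

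[13] Borade S, Nakiboğlu B, and Zheng L, Unequal error protection: An information-theoretic perspective, *IEEE Transactions on Information Theory*, 2009, **55**(12): 5511–5539.

[14] Gallager R G, *Information Theory and Reliable Communication*, Wiley, New York, 1968.

[15] Arıkan E, An inequality on guessing and its application to sequential decoding, *IEEE Transactions on Information Theory*, 1996, **42**(1): 99–105.

[16] Matveev A S and Savkin A V, Multirate stabilization of linear multiple sensor systems via limited capacity communication channels, *SIAM Journal on Control and Optimization*, 2005, **44**(2): 584–617.

[17] Azéma J and Yor M, Une solution simple au problème de Skorokhod, *Séminaire de Probabilités XIII*, 1979, 90–115.

[18] van Erven T and Harremoës P, Rényi divergence and Kullback–Leibler divergence, *IEEE Transactions on Information Theory*, 2014, **60**(7): 3797–3820.

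[19] Kairouz P, Oh S, and Viswanath P, Secure multi-party differential privacy, *Advances in Neural Information Processing Systems*, 2015.
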